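\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\RA}{R_{\mathcal{A}}}
\newcommand{\DA}{\Delta_{\mathcal{A}}}
\newcommand{\pe}{p_{\mathrm{e}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\oX}{\overline{X}^n}
\newcommand{\oC}{\overline{C}^m}
\newcommand{\Eq}[1]{\stackrel{\mathrm{(#1)}}{=}}
\newcommand{\Le}[1]{\stackrel{\mathrm{(#1)}}{\leq}}

\begin{document}

\title{A Short Proof and a Correction of the Rate Region Theorem
for Source Encryption under Side-Channel Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
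\maketitle

\begin{abstract}
We consider encryption of a memoryless source $X$ with a memoryless
key $K$, when an adversary compresses a side-channel observation $Z$
of the key at rate $\RA>0$. Oohama and Santoso stated that, under
their maximum mutual information criterion, the reliable and secure
rates are exactly those with $H(X)\le R\le\rho(\RA)$, where $\rho$ is
the boundary of the one helper source coding region. We give a short
self-contained proof. The strong converse is proved for all
distributions on finite alphabets. The direct part is proved when
$H(K|Z)>0$ and $H(X)\ne\rho(\RA)$. The original statement omits these
two conditions, and we show that it is false if either is dropped.
The main tool is an elementary lemma which provides one hash function
that works against all of the adversary's encoders at once.
\end{abstract}

\section{Introduction}

A device that encrypts data also emits physical signals correlated
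with its key. An eavesdropper who stores a summary of these signals
may learn much more than the ciphertext alone reveals. Oohama and
Santoso \cite{OS22} modelled the summary as an arbitrary function, of
rate $\RA$, of a noisy version $Z^n$ of the key $K^n$. Their main
theorem \cite[Theorem~4]{OS22} asserts that, for any constant bounds
on the error probability and on the leakage, a transmission rate $R$
is attainable if and only if
\begin{equation}
H(X)\le R\le\rho(\RA).\label{eq:region}
\end{equation}
Here $\rho$ is the boundary of the rate region of the one helper
source coding problem \cite{AK75,Wy75}. They derive necessity from an
extension of the Birkhoff--von Neumann theorem and from the coding
method of \cite{AK75,Wy75}. For sufficiency they quote the analysis
of affine hashing in \cite{SO19}. That analysis builds on the work of
Watanabe and Oohama \cite{WO12} and on Oohama's exponential strong
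converse \cite{Oo19}, with its family of exponent functions.

In this paper we give a proof which assumes none of these results and
uses only textbook tools. We prove the necessity of
(\ref{eq:region}), that is, the \emph{strong converse}, in full
generality. It follows from Shannon's bound on the equivocation of a
cipher \cite{Sh49} and the covering argument of rate distortion
theory. We prove sufficiency under the conditions
\begin{equation}
H(K|Z)>0,\qquad H(X)\ne\rho(\RA).\label{eq:cond}
\end{equation}
These conditions do not appear in \cite{OS22}, but \emph{the theorem
is false without them}. If $H(K|Z)=0$, no positive rate is secure.
If $H(X)=\rho(\RA)$, the interval (\ref{eq:region}) is a single
point, which is attainable for some sources and not for others. We do
not classify this boundary case. In the interior of the region our
leakage decays exponentially, although we do not claim the particular
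exponent of \cite[Theorem~1]{OS22}.

The direct part rests on two lemmas. The first says that the
adversary is very unlikely to confine the key to a short list. This
is the qualitative content of \cite{Oo19}. We prove it by the change
of measure method of Gu and Effros \cite{GE09} and of Tyagi and
Watanabe \cite{TW20}, which Takeuchi and Watanabe \cite{TW22} have
applied to the same problem. Since any positive exponent is enough
here, three applications of the chain rule suffice.

The second lemma is the new step. It provides a single hash function
such that \emph{any} summary which distinguishes the hashed key from
a uniform one yields a short list that often contains the key. The
usual averaging over a hash family cannot replace it, since averaging
gives a function that depends on the attack, whereas in \cite{OS22}
the attack is chosen after the cipher. In fact affine hashing can
fail even under (\ref{eq:cond}); see Remark~\ref{rem:affine}.
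The ingredients of the lemma are familiar. Converting a test into a
list comes from the theory of extractors \cite{Tr01,TZ04}, and doubly
exponential bounds for random functions are used in \cite{AC98}.
We also borrow the counting of disjoint bad events from \cite{ET90}
and the cutting of a sorted vector into blocks from \cite{CRT06}.

\section{Problem Formulation}

\subsection{Preliminaries}

All alphabets are finite and logarithms are natural. The alphabet
$\cX$ is a finite field, with addition $\oplus$ and subtraction
$\ominus$. We write $h$ for the binary entropy function and
$d(p,q)=\frac12\sum_v|p(v)-q(v)|$ for the variational distance.

We use Pinsker's inequality $d(p,q)\le\sqrt{D(p\|q)/2}$ \cite{CK11}.
We also use Hoeffding's inequality \cite{Ho63}: a sum of $s$
independent $\{0,1\}$-valued variables exceeds its mean by $st$ or
more, where $t>0$, with probability at most $\e^{-2st^2}$.

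Finally, we recall a standard continuity bound. If the laws of
$(V,Y)$ and $(V',Y')$ on $\cV\times\cY$ are at distance $\tau$, then
\begin{equation}
|H(V|Y)-H(V'|Y')|\le h(\tau)+\tau\log|\cV|,\label{eq:cont}
\end{equation}
whatever the size of $\cY$. To see this, couple the two pairs so that
the indicator $E$ of their being different has mean $\tau$. Then
$H(V|Y)\le h(\tau)+H(V|Y,E)$ and
$H(V|Y,E)\le\tau\log|\cV|+H(V'|Y',E)$. Remove the conditioning on $E$
in the last term and use symmetry.

\subsection{System Description}

The model is that of \cite{OS22}. The source $X^n$ is i.i.d.\ with
law $p_X$ on $\cX$. The key and the side-channel output form an
i.i.d.\ sequence $(K^n,Z^n)$ with law $p_{KZ}$ on $\cX\times\cZ$,
independent of $X^n$.

\noindent\underline{\it Source code:}
It consists of maps $\phi:\cX^n\to\cX^m$ and $\psi:\cX^m\to\cX^n$
such that $\phi\circ\psi$ is the identity. In particular $m\le n$.
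The correctly decoded sequences form the set $\cD=\psi(\cX^m)$,
which has $N:=|\cX|^m$ elements.

\noindent\underline{\it Cipher:}
It consists of maps $\Phi:\cX^n\times\cX^n\to\cX^m$ and
$\Psi:\cX^n\times\cX^m\to\cX^n$ such that, for some source code,
\[
\Psi(k^n,\Phi(k^n,x^n))=\psi(\phi(x^n))\quad\text{for all }k^n,x^n.
\]
Its error probability is $\pe=\Pr\{X^n\notin\cD\}$.

\noindent\underline{\it Side-channel attack:}
Fix $\RA>0$. An \emph{attack} is a map $\varphi$ on $\cZ^n$ with at
most $\e^{n\RA}$ values. The adversary sees the ciphertext and
$M=\varphi(Z^n)$.

\subsection{Security Criterion and Admissible Rates}

Let $\oX$ be a random element of $\cX^n$ independent of $(K^n,Z^n)$,
and let $\oC=\Phi(K^n,\oX)$. The leakage is measured by
\begin{align*}
\Delta(\Phi,\varphi)&:=\max_{p_{\oX}}I(\oC;\oX|M),\\
\DA(\Phi)&:=\max_{\varphi}\Delta(\Phi,\varphi),
\end{align*}
where the second maximum is over all attacks.

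\begin{definition}
Let $\varepsilon>0$ and $0<\delta<1$. A rate $R$ is
\emph{$(\varepsilon,\delta)$-admissible} under $\RA$ if there are
ciphers, one for each $n$, such that $\frac1n\log N\to R$ and, for
all large $n$, $\pe\le\delta$ and $\DA(\Phi)\le\varepsilon$.
The set of such pairs $(\RA,R)$ is
$\mathcal{R}_{\rm Sys}(\varepsilon,\delta)$. The intersection of
these sets over all $(\varepsilon,\delta)$ is $\mathcal{R}_{\rm Sys}$.
\end{definition}

The following bound is \cite[Proposition~1 b)]{OS22}. Shannon's
argument \cite{Sh49} gives it directly.

\begin{lemma}\label{lem:shannon}
For every cipher and every attack,
\[
\Delta(\Phi,\varphi)\ge\log N-H(K^n|M).
\]
\end{lemma}
\begin{IEEEproof}
Take $\oX$ uniform on $\cD$, so that $H(\oX|M)=\log N$. Since
$\oX=\Psi(K^n,\oC)$, we have $H(\oX|\oC,M)\le H(K^n|M)$.
\end{IEEEproof}

\section{Direct Coding Theorem}

In this section we reduce security to the uniformity of a hashed key,
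state the two lemmas, and combine them.

\subsection{Coding Scheme}\label{sec:scheme}

Let $H(X)<R\le\log|\cX|$ and $m=\lfloor nR/\log|\cX|\rfloor$. Let
$\psi$ enumerate the $N$ most probable source sequences, and let
$\phi$ be any extension of $\psi^{-1}$ to $\cX^n$. Given a map
$f:\cX^n\to\cX^m$, set
\begin{align*}
\Phi(k^n,x^n)&=f(k^n)\oplus\phi(x^n),\\
\Psi(k^n,c^m)&=\psi(c^m\ominus f(k^n)).
\end{align*}
This is the scheme of \cite{OS22}, except that $f$ need not be affine.

\noindent\underline{\it Reliability:}
Fix $r$ with $H(X)<r<R$. At most $\e^{nr}$ sequences have probability
$\e^{-nr}$ or more, so for large $n$ they all lie in $\cD$. The law
of large numbers then gives $\pe\to0$.

\noindent\underline{\it Security:}
For every $\oX$ we have $H(\oC|M)\le\log N$ and
$H(\oC|\oX,M)=H(f(K^n)|M)$. Let $\pi$ be the uniform law on $\cX^m$
and put $\tau=d(p_{f(K^n)M},\pi\times p_M)$. By (\ref{eq:cont}),
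\begin{align}
\Delta(\Phi,\varphi)&\le\log N-H(f(K^n)|M)\label{eq:pad}\\
&\le h(\tau)+\tau nR.\label{eq:leak}
\end{align}
It remains to choose $f$ so that $\tau$ is small for every attack.

\subsection{The Function $\rho$ and Two Lemmas}

For $r\ge0$ define
\[
\rho(r):=\min\{H(K|U):\ U\leftrightarrow Z\leftrightarrow K,\
I(Z;U)\le r\},
\]
where $U$ has any finite alphabet. By the support lemma \cite{CK11},
every attainable pair $(I(Z;U),H(K|U))$ is attained by a $U$ with at
most $|\cZ|+1$ values. Hence the minimum exists, and the region
$\mathcal{R}_{\rm AKW}$ of \cite{OS22} is
$\{(\RA,R):\RA\ge0,\ R\ge\rho(\RA)\}$.

Time sharing shows that $\rho$ is convex, so it is continuous on
$(0,\infty)$. For $\RA>0$, the region
$\{R\ge H(X)\}\cap{\rm cl}[\mathcal{R}_{\rm AKW}^{\rm c}]$ of
\cite[Theorem~4]{OS22} is therefore described by (\ref{eq:region}).
By data processing, $H(K)-r\le\rho(r)\le H(K)$.

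The first lemma bounds the success of list guessing.

\begin{lemma}\label{lem:list}
Let $0\le b<\rho(\RA)$. There is $\theta>0$ such that, for every $n$,
every attack, and all sets $B_a\subseteq\cX^n$ with
$|B_a|\le\e^{nb}$, indexed by the values $a$ of $M$,
\[
\Pr\{K^n\in B_M\}\le\e^{-n\theta}.
\]
\end{lemma}

The second lemma reduces distinguishing to list guessing. It needs no
memoryless structure.

\begin{lemma}\label{lem:hash}
Let $(V,Y)$ have law $p$ on $\cV\times\cY$, and put
$\beta=\sum_y\max_vp(v,y)$. Let $\pi$ be the uniform law on a set
$\cC$ of size $N$. Suppose that an integer $s\ge1$ and a real $t>0$
satisfy
\begin{equation}
2st^2>\log(2|\cV||\cY|).\label{eq:st}
\end{equation}
Then there is a map $f:\cV\to\cC$ with the following property. For
every function $M$ of $Y$ there are sets $B_a\subseteq\cV$ with
$|B_a|\le sN$ and
\[
d(p_{f(V)M},\pi\times p_M)\le t+s\beta+s\Pr\{V\in B_M\}.
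\]
\end{lemma}

The lemmas are proved in Appendices~\ref{apd:list} and \ref{apd:hash}.

\subsection{Admissibility of the Rates}

\begin{theorem}\label{th:direct}
Suppose that $H(K|Z)>0$ and $H(X)<\rho(\RA)$. For every $R$
satisfying (\ref{eq:region}) there are ciphers with
$\frac1n\log N\to R$, $\pe\to0$ and $\DA(\Phi)\to0$. If both
inequalities in (\ref{eq:region}) are strict, $\DA(\Phi)$ can be made
to decay exponentially.
\end{theorem}
\begin{IEEEproof}
First let $H(X)<R<\rho(\RA)$, and use the scheme of
Section~\ref{sec:scheme}. Choose $b$ with $R<b<\rho(\RA)$ and take
$\theta$ from Lemma~\ref{lem:list}. Since $K$ is not a function of
$Z$, the number $\beta_1=\sum_z\max_kp_{KZ}(k,z)$ is less than $1$.
Set
\begin{gather*}
\eta=\tfrac14\min\{b-R,\ \theta,\ -\log\beta_1\},\\
s=\lceil\e^{3n\eta}\rceil,\qquad t=\e^{-n\eta}.
\end{gather*}
We apply Lemma~\ref{lem:hash} to $(V,Y)=(K^n,Z^n)$ and $\cC=\cX^m$,
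for which $\beta=\beta_1^n$. For large $n$, condition (\ref{eq:st})
holds and $sN\le\e^{nb}$. With the resulting $f$, the two lemmas give
\[
\tau\le t+s\beta_1^n+s\e^{-n\theta}\le5\e^{-n\eta}
\]
for every attack. By (\ref{eq:leak}), $\DA(\Phi)$ decays
exponentially.

If $R$ is an endpoint of (\ref{eq:region}), take interior rates
$R_j\to R$. At length $n$ use the cipher for $R_{j(n)}$, where
$j(n)\to\infty$ so slowly that $\pe$ and $\DA(\Phi)$ are eventually
at most $1/j(n)$.
\end{IEEEproof}

\begin{remark}\label{rem:order}
If the attack is fixed first and the cipher may depend on it, the
condition $H(K|Z)>0$ is unnecessary. Apply Lemma~\ref{lem:hash} with
$Y=M$. Lemma~\ref{lem:list} with lists of size one gives
$\beta\le\e^{-n\theta}$, and the proof above applies with
$\e^{-\theta}$ in place of $\beta_1$.
\end{remark}

\begin{remark}\label{rem:affine}
Proposition~3 of \cite{OS22}, quoted from \cite{SO19}, asserts that
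one affine $f$ works for all attacks. The selection of $f$ in Lemma~8
of the preprint version of \cite{SO19} averages a quantity that
involves one fixed attack, so it supports only the order of choices
in Remark~\ref{rem:order}. The stronger assertion fails. Let $K$ be
uniform on $\mathbb{F}_4$, viewed as a pair of bits, and let $Z$ be
its first bit. Take $\RA=\frac14\log2$ and $R=\frac32\log2$, so that
$R<H(K)-\RA\le\rho(\RA)$. An affine $f$ has $2m\sim3n/2$ output bits,
and only $n$ key bits are missing from $Z^n$. Hence at least $2m-n$
linearly independent parities of $f(K^n)$ are functions of $Z^n$.
For large $n$ the adversary can store $\lfloor n/4\rfloor$ of them.
Since (\ref{eq:pad}) is attained by $\oX$ uniform on $\cD$, the
leakage is at least $\lfloor n/4\rfloor\log2$.
\end{remark}

\section{Strong Converse Theorem}

In view of Lemma~\ref{lem:shannon}, we only need an attack that makes
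$H(K^n|M)$ small. The next lemma, which goes back to
\cite{AK75,Wy75}, supplies one. Appendix~\ref{apd:cover} proves it by
quantizing $Z^n$.

\begin{lemma}\label{lem:cover}
If $U\leftrightarrow Z\leftrightarrow K$ and $I(Z;U)<\RA$, there are
attacks with $H(K^n|M)\le nH(K|U)+o(n)$.
\end{lemma}

\begin{theorem}\label{th:converse}
For all $p_X$, $p_{KZ}$, $\RA>0$, $\varepsilon>0$ and $0<\delta<1$,
every $(\varepsilon,\delta)$-admissible rate satisfies
(\ref{eq:region}).
\end{theorem}
\begin{IEEEproof}
The members of $\cD$ with probability at most $\e^{-n^{1/4}}/N$ have
total probability $o(1)$. Hence
\begin{equation}
1-\delta\le\Pr\{-\log p_X^n(X^n)<\log N+n^{1/4}\}+o(1).
\label{eq:source}
\end{equation}
By the law of large numbers this forces $R\ge H(X)$.

Now let $0<r<\RA$, and let $U$ attain $\rho(r)$.
Lemmas~\ref{lem:shannon} and \ref{lem:cover} give
$\log N\le\varepsilon+n\rho(r)+o(n)$, so $R\le\rho(r)$. Let
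$r\uparrow\RA$ and use the continuity of $\rho$.
\end{IEEEproof}

Theorems~\ref{th:direct} and \ref{th:converse} together give the main
theorem. Note that (\ref{eq:region}) is empty when $H(X)>\rho(\RA)$.

\begin{theorem}\label{th:main}
Let $\RA>0$, $H(K|Z)>0$ and $H(X)\ne\rho(\RA)$. For every
$\varepsilon>0$ and $0<\delta<1$,
\begin{align*}
(\RA,R)\in\mathcal{R}_{\rm Sys}(\varepsilon,\delta)
&\iff(\RA,R)\in\mathcal{R}_{\rm Sys}\\
&\iff H(X)\le R\le\rho(\RA).
\end{align*}
\end{theorem}

Neither condition in (\ref{eq:cond}) can be removed, as the following
proposition shows. It is proved in Appendix~\ref{apd:counter} and is
not used in the proof of Theorem~\ref{th:main}.

\begin{proposition}\label{pro:counter}
Let $\RA>0$ and $\varepsilon>0$.
\begin{itemize}
\item[a)] If $H(K|Z)=0$, then $\DA(\Phi)\to\infty$ for every sequence
of ciphers with $N\to\infty$. Thus no positive rate is admissible,
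although (\ref{eq:region}) contains positive rates whenever
$H(X)+\RA<H(K)$.
\item[b)] Let $Z$ be constant, and let $X$ and $K$ be binary with
$p_X(1)=p_K(1)=1/3$. Then $H(K|Z)>0$ and $H(X)=\rho(\RA)$, but no
rate is $(\varepsilon,\delta)$-admissible for $\delta<1/2$.
\end{itemize}
\end{proposition}

If $1/3$ is replaced by $1/2$ in part b), the one-time pad attains
$R=H(X)$. So the case $H(X)=\rho(\RA)$ can go either way.

\appendix

\subsection{Proof of Lemma \ref{lem:list}}\label{apd:list}

Suppose that, for some $n$, some attack and some lists, the event
$\{K^n\in B_M\}$ has probability greater than $\e^{-n\theta}$. Let
$Q$ be the law of $(K^n,Z^n)$ conditioned on this event. Then
$D(Q\|p_{KZ}^n)\le n\theta$.

Under $Q$, let $J$ be independent of $(K^n,Z^n)$ and uniform on
$\{1,\dots,n\}$, and put $U=(J,M,K^{J-1})$. Let $q=q_{UZK}$ be the
law of $(U,Z_J,K_J)$. Put $\bar q=q_{U|Z}\,p_{KZ}$, choosing
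$q_{U|Z}(\cdot|z)$ arbitrarily when $q_Z(z)=0$.

We derive three bounds. First, $K^n\in B_M$ holds surely under $Q$, so
\begin{equation}
nH_q(K|U)=H_Q(K^n|M)\le nb.\label{eq:one}
\end{equation}
In the other two bounds, divergences of conditional laws are averaged
under $Q$. By convexity, such a divergence cannot decrease when the
conditioning is refined. The second bound is
\begin{align}
nI_q(Z;U)&\Le{a}\sum_iD(Q_{Z_i|MK^{i-1}}\|p_Z)\notag\\
&\Le{b}\sum_iD(Q_{K_iZ_i|MK^{i-1}Z^{i-1}}\|p_{KZ})\notag\\
&\Eq{c}H_Q(M)+D(Q\|p_{KZ}^n)\notag\\
&\le n(\RA+\theta).\label{eq:two}
\end{align}
Step (a) adds $nD(q_Z\|p_Z)\ge0$. Step (b) refines the conditioning
and adjoins $K_i$. Step (c) is the chain rule, together with the fact
that $M$ is a function of $Z^n$. The third bound is
\begin{align}
&nD(q\|\bar q)\notag\\
&=nD(q_Z\|p_Z)+\sum_iD(Q_{K_i|Z_iMK^{i-1}}\|p_{K|Z})\notag\\
&\Le{d}\sum_i\bigl[D(Q_{Z_i|Z^{i-1}}\|p_Z)
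 +D(Q_{K_i|Z^nK^{i-1}}\|p_{K|Z})\bigr]\notag\\
&\Eq{e}D(Q\|p_{KZ}^n)\le n\theta,\label{eq:three}
\end{align}
where $p_{K|Z}$ means $p_{K|Z}(\cdot|Z_i)$ in the $i$th term.
Step (d) refines both conditionings, since $(Z_i,M)$ is a function of
$Z^n$. Step (e) is the chain rule.

By (\ref{eq:three}) and Pinsker's inequality,
$d(q,\bar q)\le\sqrt{\theta/2}$. Apply (\ref{eq:cont}) to $H(K|U)$,
$H(Z|U)$ and $H(Z)$. Then (\ref{eq:one}) and (\ref{eq:two}) give
\[
H_{\bar q}(K|U)\le b+\xi,\qquad I_{\bar q}(Z;U)\le\RA+\xi,
\]
where $\xi$ depends only on $\theta$, $|\cX|$ and $|\cZ|$, and tends
to $0$ with $\theta$. Under $\bar q$, the pair $(K,Z)$ has law
$p_{KZ}$ and $U\leftrightarrow Z\leftrightarrow K$. Hence
$\rho(\RA+\xi)\le b+\xi$. Since $\rho$ is continuous at $\RA$ and
$b<\rho(\RA)$, this is impossible for sufficiently small $\theta$.
\hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:hash}}\label{apd:hash}

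\noindent\underline{\it Cutting into blocks:}
Fix $y$ and sort $\cV$ by decreasing $p(v,y)$. Denote the sorted
values by $p_1\ge p_2\ge\cdots$, with $p_i=0$ for $i>|\cV|$. Cut the
sorted list into consecutive groups of $s$ elements, and call each
complete group a \emph{block} of $y$. For $v$ in the $j$th group put
$p'(v,y)=p_{js}$. Then $0\le p'\le p$, and $p'(\cdot,y)$ is constant
on each block of $y$ and zero outside these blocks. Since
$\sum_{j\ge1}sp_{js}\ge\sum_{i\ge s}p_i$, the mass lost for this $y$
is at most $sp_1$. Summing over $y$ gives
\begin{equation}
\sum_{v,y}\bigl(p(v,y)-p'(v,y)\bigr)\le s\beta.\label{eq:loss}
\end{equation}
As $y$ varies we obtain at most $|\cV||\cY|$ blocks, each an
$s$-element subset of $\cV$.

\noindent\underline{\it Choice of $f$:}
Draw the values $f(v)$ independently from $\pi$. For $S\subseteq\cC$,
call a block \emph{$S$-bad} if $f$ maps more than $s(\pi(S)+t)$ of
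its elements into $S$. By Hoeffding's inequality this has probability
at most $\e^{-2st^2}$, and these events are independent for pairwise
disjoint blocks. The probability that some $S$ has $N$ pairwise
disjoint $S$-bad blocks is therefore at most
\[
2^N(|\cV||\cY|)^N\e^{-2st^2N},
\]
which is less than $1$ by (\ref{eq:st}). Fix an $f$ for which no $S$
has $N$ such blocks. Let $B(S)$ be the union of a maximal family of
pairwise disjoint $S$-bad blocks. Then $|B(S)|\le sN$, and by
maximality $B(S)$ meets every $S$-bad block.

\noindent\underline{\it From tests to lists:}
Define
\[
F_S(v)=\mathbf{1}\{f(v)\in S\}-\pi(S)-t-s\,\mathbf{1}\{v\in B(S)\}.
\]
The sum of $F_S$ over any block is at most $0$. For a block that is
not $S$-bad this holds by definition, and for an $S$-bad block the
last term contributes $-s$ or less. Thus
$\sum_vp'(v,y)F_S(v)\le0$ for all $y$ and $S$. Since $F_S\le1$, it
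follows from (\ref{eq:loss}) that
\[
\mathrm{E}\bigl[F_{S_M}(V)\bigr]\le s\beta
\]
for every function $M$ of $Y$ and all sets $S_a\subseteq\cC$. Choose
$S_a=\{c:p_{f(V)M}(c,a)>\pi(c)p_M(a)\}$ and $B_a=B(S_a)$. The left
side then equals
\[
d(p_{f(V)M},\pi\times p_M)-t-s\Pr\{V\in B_M\},
\]
which proves the lemma.\hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:cover}}\label{apd:cover}

Fix $r$ with $I(Z;U)<r<\RA$. Say that $u^n$ \emph{matches} $z^n$ if
$p_{UZ}^n(u^n,z^n)>0$ and each entry of the joint type of the pair is
within $n^{-1/3}$ of the corresponding entry of $p_{UZ}$. For large
$n$, every matching pair satisfies
\[
p_U^n(u^n)\ge\e^{-nr}p_{U|Z}^n(u^n|z^n).
\]
Let $g(z^n)$ be the probability, under $p_{U|Z}^n(\cdot|z^n)$, of the
words that match $z^n$. Chebyshev's inequality gives
$\mathrm{E}[g(Z^n)]\to1$.

Draw $L=\lfloor\e^{n\RA}\rfloor$ words independently from $p_U^n$.
The probability that none of them matches $Z^n$ is at most
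\[
\Pr\{g(Z^n)<1/2\}+\exp(-L\e^{-nr}/2),
\]
which tends to $0$. Fix words for which this bound holds. Let $M$ be
the index of the first word that matches $Z^n$, or $1$ if there is
none, and let $\hat U^n$ be the word with index $M$.

Let $J$ be an independent uniform index in $\{1,\dots,n\}$. The law
of $(\hat U_J,Z_J)$ is the expected joint type of $(\hat U^n,Z^n)$,
so it tends to $p_{UZ}$. Since $\hat U^n$ is a function of $Z^n$, the
law of $K_J$ given $(\hat U_J,Z_J)$ is $p_{K|Z}(\cdot|Z_J)$. Hence
the law of $(\hat U_J,K_J)$ tends to $p_{UK}$, and
\begin{align*}
H(K^n|M)&\le\sum_iH(K_i|\hat U_i)\le nH(K_J|\hat U_J)\\
&=nH(K|U)+o(n),
\end{align*}
as required.\hfill\IEEEQED

\subsection{Proof of Proposition \ref{pro:counter}}\label{apd:counter}

\noindent\underline{\it Part a):}
We adapt the folklore observation that a leakage function with access
to the key can compute the output of the cipher. Here $K^n$ is almost
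surely a function of $Z^n$. Fix $L\ge2$ and, for large $n$, distinct
plaintexts $x^n_{(1)},\dots,x^n_{(L)}\in\cD$. Their ciphertexts
$c_{(i)}=\Phi(K^n,x^n_{(i)})$ are distinct, because each is decrypted
correctly. For each pair $i<j$, let $M$ record the first position
where $c_{(i)}$ and $c_{(j)}$ differ, and the symbol of $c_{(i)}$ at
that position. Then $M$ has at most $(n|\cX|)^{L^2}$ values, so it is
an attack for large $n$.

Let $\oX$ be uniform on the $L$ plaintexts. For $i<j$, declare $i$
the winner of the pair if $\oC$ has the recorded symbol at the
recorded position, and declare $j$ the winner otherwise. The true
index wins all of its pairs, so it is the only index that does. Thus
$(\oC,M)$ determines $\oX$, and $\DA(\Phi)\ge\log L$ for large $n$.
Since $L$ is arbitrary, $\DA(\Phi)\to\infty$. The last assertion of
part a) follows from $\rho(\RA)\ge H(K)-\RA$.

\noindent\underline{\it Part b):}
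Since $Z$ is constant, $\rho(\RA)=H(K|Z)=H(K)=H(X)$. If a rate is
$(\varepsilon,\delta)$-admissible, Lemma~\ref{lem:shannon} gives
$\log N\le nH(X)+\varepsilon$ for large $n$. The variable
$-\log p_X(X)$ has positive variance. By the central limit theorem,
the right side of (\ref{eq:source}) is then at most $1/2+o(1)$.
Hence $\delta\ge1/2$.\hfill\IEEEQED

\end{document}
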